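# Boosted Stumps Can Unlearn and Reverse the Effect of a Binary Feature after Order $N^2$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

PreDecomp, a feature attribution for gradient boosted trees, comes with a population recovery guarantee in which the number of trees tends to infinity. Its global counterpart, TreeInner, has been suggested to gain from over-fitting. We determine how many trees such a guarantee can tolerate on $N$ samples, for binary features in fixed dimension and exact greedy stumps with squared loss and any fixed $\ell_2$ penalty. If the labels are bounded and the binary feature is independent of the others, PreDecomp recovers its effect whenever the number of trees $M$ diverges and $M=o(N^2)$. For every learning rate up to $2/3$, this range cannot be enlarged. We give a fixed additive model with skewed, heteroskedastic noise, one binary feature and one uniform noisy feature, on which boosting first learns the effect and then permanently reverses its sign. TreeInner then gives the only relevant feature a negative score, even with unlimited validation data. For small learning rates, it can rank every relevant feature below every binary noisy feature. In-sample total gain stays consistent for the binary features however long training continues.

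## 1 INTRODUCTION

Feature attributions of gradient boosted trees (Friedman, 2001; Chen and Guestrin, 2016) are often read as statements about the data. Sun (2022) supports this reading with two methods. The individualized feature attribution (IFA) PreDecomp is stated to recover additive models with independent features, given infinite training data and $M\to\infty$ trees. The global feature attribution (GFA) TreeInner pairs each tree's attribution with held-out residuals. In Sun's experiments it gives noisy features negative scores, increasingly so as trees are added, which leads to the suggestion that over-fitting may help it.

Both claims concern long training, so one should ask what long training does to a finite sample. The prediction will absorb noise. One might still expect the effect of a binary feature to be safe, since it is one number estimated from $N$ observations and the noise can be absorbed by other, independent features.

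This expectation is wrong. A continuous noisy feature absorbs large labels before small ones, and the binary feature is continually refitted to what remains. Under skewed noise, this can move its fitted effect from the mean toward the mode.

All our results concern stumps, squared loss and a fixed number of features. Our contributions are as follows:

- We show that PreDecomp recovers the effect of an independent binary feature, under bounded labels, if $M\to\infty$ and $M=o(N^2)$. For learning rates $\alpha\le2/3$, the condition $M=o(N^2)$ is also necessary for a guarantee over all such distributions.
- We construct additive models in which, for every $\alpha\le2/3$, the fitted effect ends with the wrong sign and exceeds the true effect in size by any prescribed factor. For small $\alpha$ and 0/1 labels, the effect can be erased almost entirely.
- We show that TreeInner inherits this failure with a large or infinite validation set, while in-sample total gain remains consistent for independent binary features.

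### 1.1 Related Works

**Individualized Feature Attribution (IFA).** PreDecomp modifies the method of Saabas (2014), and TreeSHAP (Lundberg et al., 2018) is its main alternative. The counterexamples of Lundberg et al. exploit the order of splits inside a tree. On stumps the three methods agree up to constants, so our lower bound applies to all of them.

**Global Feature Attribution (GFA).** Scornet (2020) proves that the impurity importance of depth-limited CART approaches the component variances of an additive model with independent features. Li et al. (2019), Zhou and Hooker (2021) and Zhang et al. (2023) use held-out data to reduce the scores of noisy features. The failure we find concerns the held-out score of a *relevant* feature.

**Long-run boosting.** Consistency under early stopping is classical (Zhang and Yu, 2005; Bühlmann, 2006). Jiang (2002) and Su et al. (2026) study prediction error without stopping. We know of no earlier proof that over-fitting through one feature reverses the fitted effect of another, independent feature.

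The closest idea is that an $\ell_1$-penalized nuisance term turns least squares into Huber's robust estimator (Gannaz, 2007; She and Owen, 2011). It does not settle our question, because boosting need not follow the lasso path. Hastie et al. (2007) leave the interpolating endpoint uncharacterized even for infinitesimal steps. We borrow their arc-length viewpoint and analyze the algorithm at a fixed learning rate. We also use the boundary-point argument of Fayyad and Irani (1992) and the greedy approximation argument of DeVore and Temlyakov (1996).

### 1.2 Organization

Section 2 gives the threshold for PreDecomp. Section 3 compares total gain with TreeInner, and Section 4 discusses limitations. The supplementary material contains all proofs.

## 2 INDIVIDUALIZED FEATURE ATTRIBUTIONS

### 2.1 Background and Notations

The training set consists of $N$ i.i.d. samples. The distribution, the learning rate $\alpha\in(0,1]$ and the penalty $\lambda\ge0$ do not depend on $N$. *With high probability* means with probability tending to one as $N\to\infty$. Sequences $M=M_N$ are deterministic.

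Let $f_m$ be tree $m$, let $f_{[m]}$ be the sum of the first $m$ trees, and let $f_{[0]}=0$. Let $r_m\in\mathbb R^N$ be the training residual of $f_{[m]}$. Write $G_m$ for the sum of its entries and $G_L$ for their sum over a set $L$.

A *candidate* $L$ is one side of a split of one feature, with the threshold midway between consecutive observed values. Its gain is
$$\frac{G_L^2}{|L|+\lambda}+\frac{G_{L^c}^2}{N-|L|+\lambda}-\frac{G_m^2}{N+\lambda}.$$
Tree $m+1$ uses a candidate of largest gain if that gain is positive, and is a single leaf otherwise. A leaf $L$ predicts $\alpha G_L/(|L|+\lambda)$. Ties are broken by any fixed rule that uses feature values only through their ranks.

If tree $m$ splits on feature $k$, its PreDecomp attribution is
$$f_{m,k}=f_m-\frac{\alpha G_{m-1}}{N+\lambda}.$$
Otherwise $f_{m,k}=0$. TreeSHAP subtracts the training mean of $f_m$ instead. We put $f_{[M],k}=\sum_{m\le M}f_{m,k}$.

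For a binary feature with $\pi_k=P(X_k=1)\in(0,1)$, define
$$\beta_k=\mathbb E(Y\mid X_k=1)-\mathbb E(Y\mid X_k=0),\qquad h_k(x_k)=\beta_k(x_k-\pi_k).$$
In an additive model with independent features, $h_k$ is the $k$-th component. The *fitted effect* is
$$c_{M,k}=f_{[M],k}(1)-f_{[M],k}(0).$$
It is the same for both IFAs, and equals the change in the prediction when $x_k$ is switched on.

### 2.2 Recovery with $o(N^2)$ Trees

**Proposition 1 (Finite-Sample Consistency).** *Suppose that*

- *$Y$ is bounded and the number of features is fixed;*
- *$X_k$ is binary and independent of the vector of other features.*

*If $M\to\infty$ and $M=o(N^2)$, then $c_{M,k}\to\beta_k$ and $\mathbb E_X(f_{[M],k}-h_k)^2\to0$ in probability.*

*Proof.* Given in Section 7.1. ∎

### 2.3 Reversal and Unlearning

**Definition 1 (Spike Model).** Let $1\le s\le p$ and $0\le b<q$. Take mutually independent variables $Z\sim\mathrm{Unif}[0,1]$, $X_1,\dots,X_p\sim\mathrm{Bernoulli}(\pi)$ and $B_1,\dots,B_s\sim\mathrm{Bernoulli}(q)$. The features are $X_1,\dots,X_p,Z$, and
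$$Y=\sum_{k\le s}X_k(B_k-b)-\mu .$$
The offset $\mu$ is either $0$ or the value $s\pi(q-b)$ that makes $\mathbb EY=0$.

The regression function is additive. Each of the $s$ relevant features has effect $\beta=q-b>0$. The other features, including $Z$, are noisy, meaning independent of $Y$.

**Proposition 2 (Reversal).** *There are absolute constants $\eta\in(0,1)$ and $q_0>0$ with the following property. Consider a spike model with $p=s=1$, $q\le q_0$ and $\pi\le\pi_0(q)$. For every $\alpha\le2/3$ and $\lambda\ge0$, with high probability,*
$$c_{M,1}\le\beta-\eta q\qquad\text{for all }M\ge\pi N^2/\alpha .$$
*In particular, given $R>0$, the choice $b=q-\eta q/(R+1)$ gives $c_{M,1}\le-R\beta$ for all these $M$.*

*Proof.* Given in Section 7.2. ∎

**Corollary 1 (Sharp Threshold).** *Fix $\alpha\le2/3$, $\lambda\ge0$ and $M_N\to\infty$. The conclusion of Proposition 1 holds for every distribution satisfying its two assumptions if and only if $M_N=o(N^2)$.*

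*Proof.* Sufficiency is Proposition 1. If $M_N\ne o(N^2)$, then $M_N\ge\pi N^2/\alpha$ infinitely often for small enough $\pi$, and Proposition 2 applies. ∎

For small learning rates we can also locate the fitted effects. Those of the relevant features end near $-b$, the mode of $B_k-b$.

**Proposition 3 (Drift to the Mode).** *For every $p$ there are $C,\alpha_0,q_0>0$ with the following property. Consider a spike model with $q\le q_0$ and $\pi\le\pi_0(p,q)$. For every $\alpha\le\alpha_0$ and $\lambda\ge0$, with high probability,*
$$\big|c_{M,k}+b\,\mathbf 1\{k\le s\}\big|\le Cq\,(\alpha^{2/3}+q^{1/3})\qquad\text{for all }k\le p,\ M\ge s\pi N^2/\alpha .$$

*Proof.* Given in Section 7.3. ∎

**Example 1.** Take $p=s=1$ and $b=\mu=0$. The labels are 0/1, with $P(Y=1\mid X_1,Z)=qX_1$. The fitted effect first converges to $q$. Given any $\varepsilon>0$, it later stays within $\varepsilon q$ of zero, provided $\alpha$, $q$ and $\pi$ are small enough.

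## 3 GLOBAL FEATURE ATTRIBUTIONS

### 3.1 Total Gain

Let $\mathrm{TotalGain}_k$ be the sum of the gains of the splits on feature $k$ among the first $M$ trees.

**Proposition 4 (Consistency without Early Stopping).** *Under the two assumptions of Proposition 1, for every sequence $M\to\infty$,*
$$\alpha(2-\alpha)\,\mathrm{TotalGain}_k/N\to\operatorname{Var}h_k(X_k)\quad\text{in probability.}$$

*Proof.* Given in Section 7.4. ∎

The reversal takes very many very small steps. Gain is quadratic in the step, so these steps contribute almost nothing to it.

### 3.2 TreeInner

On an independent validation set $(\mathbf x_i',y_i')_{i\le N_v}$, TreeInner is a positive multiple of
$$\mathrm{TI}_k=\frac1{N_v}\sum_{i\le N_v}\sum_{m\le M}f_{m,k}(\mathbf x_i')\big(y_i'-f_{[m-1]}(\mathbf x_i')\big).$$
We assume $N_v/(N\log N)\to\infty$. This includes $N_v=\infty$, where the average is an expectation. The IFA may be PreDecomp or TreeSHAP.

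**Proposition 5 (Formula for TreeInner).** *In the setting of Proposition 2 or 3, for every $k\le p$ and every sequence $M\to\infty$,*
$$\mathrm{TI}_k=\pi(1-\pi)\left[\beta_kc_{M,k}-\frac{c_{M,k}^2}2+\frac{\alpha\beta_k^2}{2(2-\alpha)}\right]+o_P(1).$$

*Proof.* Given in Section 7.5. ∎

If $M\to\infty$ and $M=o(N^2)$, this tends to $\operatorname{Var}h_k/(2-\alpha)$, so the binary features are ranked correctly. Longer training changes the answer.

**Corollary 2 (Failure of Feature Selection).** *Let $M\ge N^2/\alpha$ and $\lambda\ge0$.*

- *There is a spike model with $p=s=1$ in which, for every $\alpha\le2/3$, we have $\mathrm{TI}_1\le-\operatorname{Var}h_1$ with high probability.*
- *For every $p>s\ge1$ there is a spike model in which, for all sufficiently small $\alpha$, TreeInner ranks every relevant feature below every binary noisy feature with high probability.*

*Proof.* The last term in the bracket is at most $\beta_k^2/4$. For the first claim, Proposition 2 with $R=1$ makes the bracket at most $-5\beta^2/4$. For the second, take $b=q/2=\beta$ and make the error in Proposition 3 at most $\beta/4$. The bracket is then at most $-3\beta^2/4$ for $k\le s$, and at least $-\beta^2/32$ for $k>s$. ∎

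In the second model, the AUC of TreeInner for separating relevant from binary noisy features falls from 1 to 0. That of total gain stays at 1.

## 4 DISCUSSION

The limits $N\to\infty$ and $M\to\infty$ in the recovery guarantee cannot be exchanged, even for stumps on two independent features. The reversed effect belongs to the fitted model itself, so a more faithful IFA cannot remove it. Likewise, the negative TreeInner score correctly reports that the model uses the feature harmfully. It does not show that the feature is noise.

There is a simple safeguard. If the other features take only $o(N)$ distinct values, as they do after binning, the proof of Proposition 1 gives $c_{M,k}\to\beta_k$ for every $M\to\infty$.

### 4.1 Limitations

We do not treat deeper trees or subsampling, and the lower bound leaves $2/3<\alpha\le1$ open. The construction uses rare binary features and noise whose law depends on them. We make no claim of failure for noise independent of the features.

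The constants are not optimized. In particular, $\eta$ is very small, so we do not show that reversal occurs at practical sample sizes. Our TreeInner results do not cover $N_v\asymp N$. Finally, Proposition 4 concerns binary features only and does not remove the known bias of total gain toward continuous noisy features.

# Supplementary Materials

## 5 IDENTITIES FOR STUMPS

Put $N'=N+2\lambda$. For a set $L$ of training points, define
$$u=\frac{|L|+\lambda}{N'},\qquad v=N'u(1-u),\qquad\psi_L=\mathbf 1_L-u\mathbf 1,\qquad S_L=\psi_L\cdot r_m .$$
Direct calculation gives
$$|\psi_L\cdot\mathbf 1|\le\lambda,\qquad v-\lambda\le\|\psi_L\|^2\le v,\qquad v\ge\tfrac12\min(|L|,N-|L|).\tag{1}$$
Let $\Gamma_m$ be the sum of $G_L^2/(|L|+\lambda)$ over the leaves $L$ of tree $m+1$.

**Lemma 1.**

(a) *We have $G_m^2/(N+\lambda)\le\Gamma_m\le\|r_m\|^2$. Every candidate satisfies*
$$\frac{G_L^2}{|L|+\lambda}+\frac{G_{L^c}^2}{N-|L|+\lambda}=\frac{S_L^2}v+\frac{G_m^2}{N'}\le\Gamma_m .$$

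(b) *If tree $m+1$ splits at $L$, it equals $\alpha G_m/N'+\delta_m\psi_L$ on the training set. Its* step *$\delta_m=\alpha S_L/v$ satisfies $|\delta_m|\le\alpha\sqrt{\Gamma_m/v}$.*

(c) *We have $\|r_m\|^2-\|r_{m+1}\|^2\ge\alpha(2-\alpha)\Gamma_m$. Hence $\sum_m\alpha\Gamma_m\le\|y\|^2$ and $\sum_{m<M}\alpha\sqrt{\Gamma_m}\le\sqrt M\|y\|$.*

*Proof.* The identities in (a) and (b) follow from $G_L=uG_m+S_L$ and $G_{L^c}=(1-u)G_m-S_L$. The inequalities follow from the greedy rule and Cauchy–Schwarz. For (c), a leaf $L$ lowers the squared norm by
$$\Big(2\alpha-\frac{\alpha^2|L|}{|L|+\lambda}\Big)\frac{G_L^2}{|L|+\lambda}.\qquad∎$$

For a binary feature $k$, let $x_k\in\{0,1\}^N$ also denote its column. Write $\bar u_k,\bar v_k,\bar\psi_k,\bar S_{m,k}$ for the quantities above with $L=\{i:x_{ik}=1\}$. Then $\bar v_k/N\to\pi_k(1-\pi_k)$ and $\bar S_{0,k}/\bar v_k\to\beta_k$ in probability.

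Let $\chi_m$ indicate that tree $m+1$ splits on $k$. By Lemma 1, with high probability,
$$f_{m+1,k}=\chi_m\big[\delta_m(x_k-\bar u_k)+\kappa_m\big],\qquad|\kappa_m|=O\big(\alpha\sqrt{\Gamma_m}\,N^{-3/2}\big).\tag{2}$$
Here $\kappa_m=-\alpha\lambda G_m/(N'(N+\lambda))$ for PreDecomp, and $\kappa_m=-\delta_m(\bar\psi_k\cdot\mathbf 1)/N$ for TreeSHAP.

**Lemma 2.** *Under the two assumptions of Proposition 1, with high probability, uniformly in $m\le M$,*
$$\bar S_{M,k}^2+\alpha(2-\alpha)\sum_{m\le l<M}\chi_l\bar S_{l,k}^2=\bar S_{m,k}^2+o(N^2),\tag{3}$$
$$\alpha\sum_{l<M}\chi_l|\bar S_{l,k}|\le|\bar S_{0,k}|+O(\sqrt{\log N})\sum_{l<M}\alpha\sqrt{\Gamma_l}.\tag{4}$$
*In particular, $\bar S_{M,k}=o(N)$ whenever $M\to\infty$.*

*Proof.* Condition on the other features, which supply $O(N)$ candidates. By Hoeffding's inequality and a union bound, with high probability they all satisfy $|(x_k-\pi_k\mathbf 1)\cdot\psi_L|\le\sqrt{v\log N}$. By (1), $|\bar\psi_k\cdot\psi_L|\le\sqrt{v\log N}+\lambda$. Lemma 1(b) and (1) now give
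$$\bar S_{l+1,k}=(1-\alpha\chi_l)\bar S_{l,k}+O\big(\alpha\sqrt{\Gamma_l\log N}\big).$$
Taking absolute values and summing proves (4). Squaring and using $|\bar S_{l,k}|\le\sqrt{\bar v_k\Gamma_l}$ leaves an error $O(\alpha\Gamma_l\sqrt{N\log N})$ per round. These errors sum to $o(N^2)$ by Lemma 1(c), which proves (3). Finally, some $m<M$ has $\Gamma_m\le\|y\|^2/(\alpha M)$. Apply (3) from that round. ∎

## 6 BOOSTING IN THE SPIKE MODEL

The argument has two parts. Lemma 7 shows that greedy progress is too efficient to leave much movement for absorbing the small labels. Lemma 8 shows that once the residual jumps are small on average, the remaining infinitely many rounds barely move the fitted effects.

Throughout this section, $\alpha\le2/3$ and $q\le1/(2p)$.

### 6.1 Splits on the Continuous Feature

Sort the sample by $Z$. The remaining variables are still i.i.d. along this order. *Gap $j$* is the split $L=\{1,\dots,j\}$, with quantities $u_j,v_j,S_j$. We also define these quantities for $j=0$ and $j=N$. Put
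$$t_m=\sqrt{N'\Gamma_m},\qquad\omega_j=2\sqrt{u_j(1-u_j)}\in[0,1].$$
We omit the round index when it is clear.

**Lemma 3.**

(a) *The residual sum over any interval of points is at most $2t$ in absolute value. Also $|r_i|\le t(\omega_j+2/\sqrt N)$ for $j\in\{i-1,i\}$.*

(b) *If a tree splits at gap $j$, then $r_j\ne r_{j+1}$ and the step has the sign of $r_j-r_{j+1}$.*

*Proof.* For $\lambda>0$, the gaps $0$ and $N$ formally have gain zero. For $\lambda=0$, we have $S_0=S_N=0$. Hence Lemma 1(a) gives $|S_j|\le t\omega_j/2$ for all $0\le j\le N$, and bounds every prefix sum by $t$. Part (a) follows from $r_i=S_i-S_{i-1}+G/N'$ and $|\omega_i-\omega_{i-1}|\le2/\sqrt N$.

If gap $j$ is chosen, then $|S_l|\le\gamma\sqrt{v_l}$ for $0\le l\le N$, where $\gamma=|S_j|/\sqrt{v_j}>0$. The sequence $\sqrt{v_l}$ is strictly concave. Therefore
$$\operatorname{sign}(S_j)(r_j-r_{j+1})=\operatorname{sign}(S_j)(2S_j-S_{j-1}-S_{j+1})>0.\qquad∎$$

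Write $f_{[m]}=\sum_kc_{m,k}x_k+g_m$ on the training set, where $g_m$ collects the constants and the splits on $Z$. Call a point *active* if some $x_{ik}=1$. A *run* is a maximal interval of inactive points. By Lemma 3(b) and induction, no run is ever split, and the residual stays constant on each run.

An active point is *good* if it meets three conditions:

- exactly one of its binary features is on;
- it has two inactive neighbors;
- neither adjacent gap ever receives a step larger than $N^{-1/4}$ in absolute value.

Other active points are *bad*. The two gaps adjacent to a good point are *good gaps*.

For a good gap $j$, let $i$ be its good point, $i'$ its inactive point, and $k$ the feature that is on. Its *type* is $B_{ik}$ if $k\le s$, and $0$ otherwise. Define
$$a_{m,k}=c_{m,k}+b\,\mathbf 1\{k\le s\},\qquad d_{m,j}=\text{type}-(g_{m,i}-g_{m,i'}).$$
Then $0\le a_{0,k}\le q$, the initial value $d_{0,j}$ is the type, and
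$$r_{m,i}-r_{m,i'}=d_{m,j}-a_{m,k}.$$
The value $d_j$ changes only when gap $j$ is split. By Lemma 3(b), it then moves in the direction of $a_k$, by at most $N^{-1/4}$. This proves the following.

**Maximum principle.** *If $a_{l,k}$ lies in an interval $J$ for $m\le l<M$, then $d_{M,j}$ lies in the convex hull of $d_{m,j}$ and the $N^{-1/4}$-neighborhood of $J$.*

### 6.2 Averages over Good Gaps

Put $n=\pi N$, $e_m=\|r_m\|^2/n$ and
$$\langle\varphi\rangle=\frac1{2n}\sum_{j\text{ good}}\varphi_j .$$
A subscript $k$ restricts the sum to feature $k$, and a superscript $0$ or $1$ restricts it to one type. Inside an average, $a$ means $a_k$ for the feature of the gap.

In this section and in Sections 7.2 and 7.3, $C$ denotes constants depending only on $p$. The symbol $o_\pi$ denotes a quantity bounded in absolute value by a deterministic function of $(p,q,\pi)$ that tends to zero as $\pi\to0$. It includes terms that vanish as $N\to\infty$. All such bounds hold for all rounds at once, on one event of high probability. We choose $q$ small first and then $\pi$ small, so $o_\pi$ can be absorbed into any fixed power of $q$.

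Let $\Omega=2\sqrt{U(1-U)}$ with $U$ uniform on $[0,1]$. For $x\in[0,1]$ we have $P(\Omega\le x)=1-\sqrt{1-x^2}\le x^2$, and the density of $\Omega$ at $x$ is at least $x$.

**Lemma 4.** *There are $o_\pi n$ bad points, $\sum_{\text{runs }I}1/|I|=o_\pi n$, and $e_0\le sq+o_\pi\le1$. With $q_k=q\mathbf 1\{k\le s\}$, uniformly over monotone $\varphi:[0,1]\to[0,1]$,*
$$\langle\varphi(\omega)\rangle_k^1=q_k\mathbb E\varphi(\Omega)+o_\pi,\qquad\langle\varphi(\omega)\rangle_k^0=(1-q_k)\mathbb E\varphi(\Omega)+o_\pi .$$

*Proof.* Since $\mathbb EY^2\le s\pi q+s^2\pi^2$, the law of large numbers bounds $e_0$. It also shows that at most $C\pi^2N$ active points fail one of the first two conditions for being good.

By Lemma 1(b) and (c), the gaps that ever receive a step larger than $N^{-1/4}$ satisfy $\sum v_j\le\sqrt N\|y\|^2=O(N^{3/2})$. By (1), there are $O(N^{3/4})$ of them.

Run lengths are geometric with parameter $\pi'=1-(1-\pi)^p\le p\pi$. Thus $N^{-1}\sum_I1/|I|\to\pi'^2\log(1/\pi')$.

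The last claim follows from the Glivenko–Cantelli theorem for the positions of the points of each feature and type, after discarding the bad points. ∎

**Lemma 5.** *In every round:*

(a) *$\langle|r_{i'}|\rangle=o_\pi$, and $\sum_{j\text{ not good}}|r_j-r_{j+1}|=o_\pi n$;*

(b) *$e\le\langle\min(|d-a|,t\omega)^2\rangle+o_\pi t^2$;*

(c) *$\bar S_k/\bar v_k=\langle d\rangle_k-a_k+o_\pi(1+|a_k|)$.*

*Proof.* (a) Let $r_I$ be the residual on run $I$. Cauchy–Schwarz gives
$$\sum_I|r_I|\le\Big(\sum_I1/|I|\Big)^{1/2}\|r\|=o_\pi n,$$
and each run touches at most two good gaps. A gap that is not good and has a nonzero residual jump touches a bad point. There are $o_\pi n$ such gaps, so Cauchy–Schwarz applies again.

(b) Lemma 3(a) gives $|r_I|\le2t/|I|$ and $|r_i|\le2t$. Runs and bad points therefore contribute $o_\pi t^2$ to $e$. At a good gap touching run $I$,
$$|r_i|\le\min(|d-a|,t\omega)+t\big(2/|I|+2/\sqrt N\big).$$
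Square and average. The minimum is at most $t$, and the last parenthesis is bounded and has average $o_\pi$.

(c) We have $\bar S_k=\sum_{i:x_{ik}=1}r_i-\bar u_kG$. By Cauchy–Schwarz, the bad points and the term $\bar u_kG$ contribute $o_\pi n$. The good points contribute $n\langle d-a+r_{i'}\rangle_k$. Finally, $\langle1\rangle_k=1+o_\pi$, $\bar v_k=n(1+o_\pi)$ and $|\bar S_k|\le\sqrt{\bar v_k}\|r\|\le Cn$. ∎

Two consequences will be used repeatedly, always with $|a_k|$ bounded by a constant depending only on $p$. First, a split on feature $k$ makes the update
$$a_{m+1,k}=(1-\alpha)a_{m,k}+\alpha\big(\langle d_m\rangle_k+o_\pi\big).\tag{5}$$
Second, suppose $t_l\le\sqrt N$ for some $l\le m$. Since $|\bar S_{l,k}|\le t_l$, equation (3) gives $\bar S_{m,k}=o(N)$. Hence
$$a_{m,k}=\langle d_m\rangle_k+o_\pi,\qquad a_{m+1,k}-a_{m,k}=o_\pi .\tag{6}$$

### 6.3 Path Length

Define $\Lambda(m,M)=\sum_{m\le l<M}\alpha t_l/(nN')$. Each summand is at most $1/\sqrt{nN'}$. A step at gap $j$ satisfies $\omega_j|\delta_l|\le2\alpha t_l/N'$. Together with Lemma 1(c), this gives
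$$\frac1{2n}\sum_j\omega_j\big|(g_M-g_m)_j-(g_M-g_m)_{j+1}\big|\le\Lambda(m,M),\tag{7}$$
$$e_l-e_{l+1}\ge(2-\alpha)\,t_l\,\Lambda(l,l+1).\tag{8}$$
In particular, $\langle\omega|d_M-d_m|\rangle\le\Lambda(m,M)$.

**Lemma 6.** *Let $\Phi\ge0$ be nondecreasing. Suppose $e_l\le\Phi(t_l)+o_\pi t_l^2$ for $m\le l\le M$, and $t_l\ge\tau>0$ for $m\le l<M$. Then*
$$(2-\alpha)\Lambda(m,M)\le\int_\tau^\infty\frac{\Phi(t)}{t^2}\,dt+o_\pi .$$
*If also $t_l\le\tau$ for some $l\in[m,M]$, then $\Phi(t)$ can be replaced by $\Phi(t)-e_M$.*

*Proof.* By (8), the left side is at most
$$\sum_{m\le l<M}\frac{e_l-e_{l+1}}{t_l}=\int_\tau^\infty\frac1{t^2}\sum_{m\le l<M:\ t_l\le t}(e_l-e_{l+1})\,dt .$$
Suppose $l_*$ is the first index in $[m,M]$ with $t_{l_*}\le t$. Then the inner sum is at most
$$e_{l_*}-e_M\le\Phi(t)+\min(o_\pi t^2,1)-e_M .$$
If there is no such index, the sum is zero. Under the extra hypothesis, the index exists for every $t\ge\tau$. Finally, $\int_0^\infty t^{-2}\min(zt^2,1)\,dt=2\sqrt z$. ∎

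Let $T$ be the first round with $t_T\le\sqrt q$. Each earlier round lowers $\|r\|^2$ by at least $4\alpha q/(3N')$. Lemma 4 therefore gives
$$T\le s\pi N^2/\alpha .\tag{9}$$

**Lemma 7.** *Let $M\le T$ and $q\le A\le2q$. Suppose $|a_{l,k}|\le A$ for all $l\le M$ and all $k$. Put $\tau=\max(\sqrt q,\min_{l\le M}t_l)$. Then, in round $M$:*

(a) *$|d|\le1$ on type 1, and $|d|\le A+o_\pi$ on type 0;*

(b) *$\langle(|d|-\tau\omega)_+\rangle^1\le Cq^2$;*

(c) *with $W=\langle\min(\omega,1/\tau)(1-|d|)\rangle^1$,*
$$\langle\omega|d|\rangle^0\le\frac\alpha{2-\alpha}\,W+\frac{Cq^2}\tau+o_\pi .$$

*Proof.* (a) This is the maximum principle. It holds in all earlier rounds too.

(b) If $\tau>1/q$, only gaps with $\omega<q$ contribute, and Lemma 4 suffices. Otherwise, pick $l\le M$ with $t_l\le\tau$. Lemma 3(a) gives
$$|d_l|\le\tau\omega+2q+|r_{l,i'}|+o_\pi .$$
By the maximum principle, the same bound holds for $|d_M|$. Now use $\langle1\rangle^1\le Cq$ and Lemma 5(a).

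(c) By (a) and Lemma 5(b), Lemma 6 applies on $[0,M]$ with
$$\Phi(t)=\langle\min(1,t\omega)^2\rangle^1+Cq^2 .$$
Since $r_i=d-a+r_{i'}$, we also have
$$e_M\ge\langle d^2\rangle^1-2\langle|a|+|r_{i'}|\rangle^1\ge\langle d^2\rangle^1-Cq^2 .$$
For $0\le\rho\le1$,
$$\int_\tau^\infty\frac{\min(1,t\omega)^2-\rho^2}{t^2}\,dt\le2\min(\omega,1/\tau)(1-\rho).$$
Indeed, with $x=\tau\omega$, the integral equals $\omega(2-x-\rho^2/x)$ if $x<1$, and $(1-\rho^2)/\tau$ otherwise. Taking $\rho=|d|$ in the second form of Lemma 6 gives
$$(2-\alpha)\Lambda(0,M)\le2W+Cq^2/\tau+o_\pi .$$
On the other hand, (7) gives $\Lambda(0,M)\ge W+\langle\omega|d|\rangle^0$. Combine the two bounds. ∎

To remove the weight $\omega$, use $1\le\nu\omega+(1-\nu\omega)_+$. In the setting of Lemma 7, for every $\nu>0$,
$$\langle|d|\rangle^0_k\le\nu\langle\omega|d|\rangle^0+A\,\mathbb E(1-\nu\Omega)_++o_\pi .\tag{10}$$

### 6.4 Stability in All Later Rounds

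**Lemma 8.** *There is $K=K(p)\ge1$ with the following property. Let $m_0\ge T$ and $q^2\le\varepsilon\le1$. Suppose that, in round $m_0$, all $|a_k|\le1$ and $\langle|d-a|\rangle\le\varepsilon$. Then*
$$|a_{M,k}-a_{m_0,k}|\le K\varepsilon\qquad\text{for all }M\ge m_0\text{ and all }k.$$

*Proof.* Put $D=K\varepsilon$ and $\rho_j=|d_{m_0,j}-a_{m_0,k}|$, so $\langle\rho\rangle\le\varepsilon$. The constants $C$ below do not depend on $K$.

Suppose the conclusion first fails in round $m_3$. For $m_0\le m\le m_3$, equation (6) and the maximum principle give
$$|a_{m,k}-a_{m_0,k}|\le2D,\qquad|d_{m,j}-a_{m_0,k}|\le\rho_j+2D.\tag{11}$$
Put $Q_m=2\varepsilon+\Lambda(m_0,m)$. In these rounds we claim that
$$e_m\le2\langle\min(\rho,t_m\omega)^2\rangle+CD^2+o_\pi t_m^2,\qquad e_m\le2t_mQ_m,\qquad e_m\le Ct_m^2.\tag{12}$$
The first and third bounds follow from Lemma 5(b) and (11).

For the second, let
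$$w=r_m+\sum_k(a_{m,k}-a_{m_0,k})x_k=r_{m_0}-(g_m-g_{m_0}).$$
By Lemma 5(a) and (7),
$$\frac1{2n}\sum_j\omega_j|w_j-w_{j+1}|\le\varepsilon+o_\pi+\Lambda(m_0,m).$$
With $h=\lceil N/2\rceil$, expand
$$w=w_h\mathbf 1+\sum_{j<h}(w_j-w_{j+1})\mathbf 1_{\le j}-\sum_{j\ge h}(w_j-w_{j+1})\mathbf 1_{>j}.$$
By Lemma 1(a), the indicator in the $j$-th summand has inner product at most $t_m\omega_j$ with $r_m$, in absolute value. For $\mathbf 1$ and each $x_k$, the bound is $t_m$. Since $|w_h|\le\sqrt n+CD$,
$$\|r_m\|^2\le t_m\Big(\sum_j\omega_j|w_j-w_{j+1}|+\sqrt n+CD\Big)\le2nt_mQ_m .$$
This proves (12). We use its three bounds in turn.

*First stage.* Let $m_1$ be the first round from $m_0$ on with $t_m\le KD$, or $m_3$ if that comes sooner. We have $\int_0^\infty t^{-2}\min(\rho,t\omega)^2dt=2\rho\omega$. Lemma 6 therefore gives
$$\Lambda(m_0,m_1)\le4\varepsilon+CD/K+o_\pi\le C\varepsilon .$$
If $m_1<m_3$, then also $e_{m_1}\le2KD\varepsilon+CD^2+o_\pi\le CD^2$.

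*Second stage.* Let $m_2$ be the first round from $m_1$ on with $e_m\le K^{-2/5}D^2$, or $m_3$ if that comes sooner. For $m_1\le m<m_2$, put $z=\Lambda(m,m+1)/Q_m$. Then $Q_{m+1}=(1+z)Q_m$. By (8) and (12), $e_{m+1}\le(1-z/2)e_m$, which forces $z\le2$.

Since $(1-z/2)^2(1+z)\le1$ on $[0,2]$, the product $e_m^2Q_m$ does not increase. Hence $Q_m\le C\varepsilon K^{4/5}$ for $m_1\le m<m_2$. Adding the last step gives $\Lambda(m_0,m_2)\le CK^{-1/5}D$.

*Third stage.* If $m_2<m_3$, then (8) and the last bound in (12) give
$$\Lambda(m_2,m_3)\le C\sum_{m_2\le m<m_3}\frac{e_m-e_{m+1}}{\sqrt{e_m}}\le2C\sqrt{e_{m_2}} .$$
Thus in all cases $\Lambda(m_0,m_3)\le CK^{-1/5}D$.

Now split the good gaps according to whether $\omega>1/4$. Use (7) on those with $\omega>1/4$, and (11) and Lemma 4 on the others. For every $k$,
$$\langle|d_{m_3}-d_{m_0}|\rangle_k\le CK^{-1/5}D+2\varepsilon+2D\big(\tfrac1{16}+o_\pi\big)\le D/2$$
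if $K$ is large enough. By (6), $|a_{m_3,k}-a_{m_0,k}|\le D$ for every $k$. This contradicts the choice of $m_3$. ∎

## 7 PROOFS

### 7.1 Proof for Proposition 1

Write $f_{[M]}=c\,x_k+(1+|c|)F$ on the training set, with $c=c_{M,k}$. The vector $F$ is a combination of constants and splits on the other features. Since $\|r_M\|\le\|y\|$, we have $\|F\|=O(\sqrt N)$. Lemma 2 gives
$$o_P(N)=\bar S_{M,k}=\bar S_{0,k}-c\,\bar\psi_k\cdot x_k-(1+|c|)\,\bar\psi_k\cdot F .$$
Also $\bar\psi_k\cdot x_k/\bar v_k\to1$ and $\bar u_k\to\pi_k$. To prove $c\to\beta_k$, it therefore suffices to show that $(x_k-\pi_k\mathbf 1)\cdot F=o_P(N)$.

Fix a large integer $H$. For each other feature, keep every candidate having a side of size at most $N/H$. Also keep one candidate from each block of $H$ consecutive left-side sizes that contains one. Let $V$ be the span of $\mathbf 1$ and the kept indicators. Then $\dim V=O(N/H)$, and $V$ is independent of $x_k$.

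Every discarded candidate has $v\ge N/(2H)$ and differs from a kept one in at most $H$ points. By Lemma 1(b) and (c), some $w\in V$ satisfies
$$\|F-w\|_1\le H\sqrt{2H/N}\,\sqrt M\,\|y\|=o(N).$$

The sets $\{i:w_i>t\}$, for $w\in V$ and $t\in\mathbb R$, have VC dimension at most $\dim V$. By the Sauer–Shelah lemma, there are $\exp(O(N\log H/H))$ of them. By Hoeffding's inequality and a union bound, with high probability the sum of $x_{ik}-\pi_k$ over each set is $O(N\sqrt{\log H/H})$.

Let $\tilde w$ be $w$ clipped to $[-H^{1/4},H^{1/4}]$. Integrating over its level sets gives
$$|(x_k-\pi_k\mathbf 1)\cdot\tilde w|=O\big(NH^{-1/4}\sqrt{\log H}\big).$$
Moreover, $\|F-\tilde w\|_1\le H^{-1/4}\|F\|^2+\|F-w\|_1$. Letting $N\to\infty$ and then $H\to\infty$ proves $c\to\beta_k$.

Finally, (2) and Lemma 1(c) give $\sum_{m<M}|\kappa_m|=O(\sqrt M/N)\to0$. Hence $f_{[M],k}\to h_k$. ∎

If there are only $o(N)$ candidates, we may keep them all and take $w=F$. This gives the statement about binning in Section 4.

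### 7.2 Proof for Proposition 2

**Control up to round $T$.** Put $A=q+q^{5/4}$. We prove $|a_M|\le A$ for $M\le T$ by induction. It holds at $M=0$. Assume it through round $M$, take $\tau$ as in Lemma 7, and let $\sigma$ be $\tau$ clipped to $[1,1/q]$. Then
$$\sigma/\tau\le q^{-1/2},\qquad1-\sigma\min(\omega,1/\tau)\ge(1-\sigma\omega)_+ .$$
Write $\langle|d|\rangle=\langle1\rangle^1-\langle1-|d|\rangle^1+\langle|d|\rangle^0$. Apply (10) with $\nu=2\sigma$, followed by Lemma 7(c). Since $\alpha/(2-\alpha)\le1/2$,
$$\langle|d|\rangle\le q-\langle(1-|d|)(1-\sigma\omega)_+\rangle^1+A\,\mathbb E(1-2\sigma\Omega)_++Cq^{3/2}.$$

The subtracted average is at least $q\,\mathbb E(1-\sigma\Omega)_+^2-Cq^2$. If $\tau\le\sigma$, this follows from Lemma 7(b). Otherwise $\sigma=1/q$, the expectation is at most $q^2$, and nonnegativity suffices.

For $x\ge0$ we have $(1-x)_+^2-(1-2x)_+=\min(x,1-x)_+^2$. The density bound for $\Omega$ gives
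$$\mathbb E\min(\sigma\Omega,1-\sigma\Omega)_+^2\ge\frac1{\sigma^2}\int_0^1x\min(x,1-x)^2\,dx=\frac1{24\sigma^2}.$$
Also $\mathbb E(1-2\sigma\Omega)_+\le1/4$. For small $q$, we conclude that
$$\langle|d_M|\rangle\le q-\frac q{24\sigma^2}+\frac{q^{5/4}}2 .\tag{13}$$
By (5), $|a_{M+1}|\le A$, which completes the induction.

**Few gaps remain near the old effect.** Let $K=K(1)$ be the constant of Lemma 8, and put
$$\sigma_0=(120K)^{3/2},\qquad\ell=q-\frac q{30\sigma_0^2},\qquad\varepsilon=q\,\sigma_0^{-8/3}.$$
Take $q$ small relative to the absolute constant $\sigma_0$. Let $T_0\le T$ be the first round with $t_m\le\sigma_0$. For $T_0\le M\le T$ we have $\sigma\le\sigma_0$, so (13) and (6) give $a_M\le\ell$.

In round $T_0$, equations (7) and (8) give
$$\langle\omega|d|\rangle^0\le\frac{e_0}{(2-\alpha)\sigma_0}\le\frac q{\sigma_0}.$$
Split the gaps at $\omega=\sigma_0^{-1/3}$ and use $\ell\ge q/2$. This yields
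$$\langle\mathbf 1\{d>\ell\}\rangle^0\le3\sigma_0^{-2/3}+o_\pi .$$
On type 0 we have $d-\ell\le A-\ell+o_\pi\le q/(24\sigma_0^2)$. Therefore
$$\langle(d_{T_0}-\ell)_+\rangle^0\le\varepsilon/8+o_\pi .$$
In round $T$, Lemma 7(b) with $\tau=\sqrt q$ gives
$$\langle(d_T-\ell)_+\rangle^1\le Cq^{3/2}\le\varepsilon/8 .$$

**The effect cannot return.** Put $\eta=1/(60\sigma_0^2)$. We show that $a_M\le q-\eta q$ for all $M\ge T$. This is clear if $a_M$ never exceeds $\ell$ after round $T$.

Otherwise, let $m_0>T$ be the first round in which it does. By (6), $a_{m_0}\le\ell+o_\pi$. The maximum principle preserves the last two bounds until $m_0$, up to $o_\pi$. Hence $\langle(d-a)_+\rangle\le\varepsilon/4+o_\pi$ in round $m_0$. By (6), $\langle d-a\rangle=o_\pi$, so
$$\langle|d-a|\rangle=2\langle(d-a)_+\rangle-\langle d-a\rangle\le\varepsilon .$$
Lemma 8 now gives, for all $M\ge m_0$,
$$a_M\le\ell+K\varepsilon+o_\pi=q-\frac q{40\sigma_0^2}+o_\pi\le q-\eta q .$$
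Since $c_M=a_M-b$, the proposition follows from (9).

For later use, Lemma 8 with $m_0=T$ and $\varepsilon=5q$ also gives $\sup_M|c_M|\le Cq\le1$. ∎

### 7.3 Proof for Proposition 3

Put $A=2q$ and $\gamma=\alpha+\sqrt q$. Suppose all $|a_{l,k}|\le A$ through a round $M\le T$. Lemma 7(c) gives $\langle\omega|d|\rangle^0\le Cq\gamma$. Equation (10) with $\nu=\gamma^{-1/3}$ then gives
$$\langle|d|\rangle_k^0\le Cq\gamma^{2/3}.$$
For small $\alpha_0$ and $q_0$, this is at most $q/2$. Thus $\langle|d|\rangle_k\le3q/2+o_\pi$, and (5) extends the bound $|a_k|\le A$ by one round. By induction, these bounds hold through round $T$.

In round $T$, Lemma 7(b) gives $\langle|d|\rangle^1\le Cq^{3/2}$. By (6), both $\max_k|a_{T,k}|$ and $\langle|d_T-a_T|\rangle$ are at most $Cq\gamma^{2/3}$. Lemma 8 yields $|a_{M,k}|\le Cq\gamma^{2/3}$ for all $M\ge T$. Now use (9) and $\gamma^{2/3}\le\alpha^{2/3}+q^{1/3}$. Here too, $\sup_{M,k}|c_{M,k}|\le1$ for small $q_0$. ∎

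### 7.4 Proof for Proposition 4

By Lemma 1(a), a split on feature $k$ has gain
$$\frac{\bar S_{m,k}^2}{\bar v_k}-\frac{\lambda G_m^2}{N'(N+\lambda)}.$$
The second terms sum to at most $\lambda\sum_m\Gamma_m/N'=O(1)$. Lemma 2 gives
$$\alpha(2-\alpha)\sum_{m<M}\chi_m\bar S_{m,k}^2=\bar S_{0,k}^2+o_P(N^2).\tag{14}$$
Finally, $\bar S_{0,k}^2/(N\bar v_k)\to\pi_k(1-\pi_k)\beta_k^2=\operatorname{Var}h_k$. ∎

### 7.5 Proof for Proposition 5

First let $N_v=\infty$. Each summand of $\mathrm{TI}_k$ is a covariance plus a product of two means, taken over a fresh observation.

**Covariances.** By independence of the features, the covariances sum to
$$\pi(1-\pi)\sum_{m<M}(c_{m+1,k}-c_{m,k})(\beta_k-c_{m,k})=\pi(1-\pi)\Big[\beta_kc_{M,k}-\frac{c_{M,k}^2}2+\frac12\sum_{m<M}\chi_m\delta_m^2\Big].$$
By (14), the last sum tends to $\alpha\beta_k^2/(2-\alpha)$.

**Total movement.** Lemma 3(a) gives $\|r_m\|^2\le4NN'\Gamma_m$. By Lemma 1(c),
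$$\sum_m\alpha\sqrt{\Gamma_m}\le2\sqrt{NN'}\sum_{m:\,r_m\neq0}\frac{\|r_m\|^2-\|r_{m+1}\|^2}{\|r_m\|}=O(N^{3/2}).$$
Equations (2) and (4) then give, with high probability,
$$\sum_m\chi_m|\delta_m|=O(\sqrt{N\log N}),\qquad\sum_m\chi_m|\kappa_m|=O(1).\tag{15}$$

**Products of means.** Let $\bar f_m$ be the population mean of $f_{m+1,k}$. Since $\bar u_k-\pi=O_P(N^{-1/2})$, we have $\sum_m|\bar f_m|=O_P(\sqrt{\log N})$. We also have $|\bar f_m|\le O_P(N^{-1})\,\alpha\sqrt{\Gamma_m}$, uniformly in $m$.

Let $\mathcal G$ be generated by the binary features and labels, listed in the order of $Z$. It determines all $r_m$, $c_m$, $g_m$ and $\bar f_m$, and it is independent of the order statistics of $Z$. Sections 7.2 and 7.3 show that all $|c_{m,l}|\le1$ on a $\mathcal G$-measurable event of high probability. On that event, $\sup_m\|g_m\|=O(\sqrt N)$.

The midpoints between consecutive values of $Z$ cut $[0,1]$ into cells of lengths $w_1,\dots,w_N$. For a fixed vector $g$, the sum $\sum_iw_ig_i$ is a linear combination of the $N+1$ uniform spacings. Its coefficients are $g_1$, the averages $(g_j+g_{j+1})/2$, and $g_N$. The spacings are Dirichlet distributed, so this sum has mean $N^{-1}\sum_ig_i+O(\|g\|/N)$ and variance $O(\|g\|^2/N^2)$.

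The sample means of $Y$ and of the binary features have errors $O_P(N^{-1/2})$. Hence the population mean of $Y-f_{[m]}$ is $G_m/N+\zeta_m$, where $\sup_m\mathbb E(|\zeta_m|\mid\mathcal G)=O_P(N^{-1/2})$. The products of means sum in absolute value to at most
$$\sum_m|\bar f_m|\frac{|G_m|}N+\sum_m|\bar f_m||\zeta_m|=O_P(N^{-3/2})\sum_m\alpha\Gamma_m+O_P\Big(\sqrt{\tfrac{\log N}N}\Big)=o_P(1).$$

**Finite validation sets.** Since $\mathbb Ew_i\le2/N$, the population mean square of $Y-f_{[m]}$ has conditional expectation $O(1)$ given $\mathcal G$, uniformly in $m$. By (15) and the triangle inequality, the contribution of one validation point has $L^2$ norm $O_P(\sqrt{N\log N})$. Averaging over $N_v$ points therefore changes the result by $O_P(\sqrt{N\log N/N_v})=o_P(1)$. ∎
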